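\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\bE{\mathbf{E}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cA{\mathcal{A}}
\def\cN{\mathcal{N}}
\def\one{\mathbf{1}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Mean field bipartite spin glasses without convexity:\\ signed sum rules and an $N^{-2/3}$ finite size bound in zero field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Ising spin glasses made of two, or finitely many, parties, with Gaussian two-body couplings and no external field. No convexity condition is imposed on the strengths of the interactions. At every positive temperature, and for relative sizes of the parties bounded away from zero, we prove that the quenched pressure lies below its thermodynamic limit by at most $CN^{-2/3}$, and that the variance of the logarithm of the partition function is at most $CN^{7/15}$. The rate previously available for these models was $N^{-1/4}$. We also obtain a bound of order $N^{-1/2}$ that holds for arbitrary relative sizes and extends to the ground state energy. Both bounds come from a sum rule whose rest is nonnegative at every finite size.
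\end{abstract}

\section{Introduction}

Spin systems divided into interacting groups are a standard description of neural networks, of immune networks and of coupled populations. In these applications the interaction between the groups is often stronger than the one inside each group, and the number of units is moderate. One therefore wants estimates of the free energy that hold for all the strengths of the couplings and at finite size.

Barra, Galluzzi, Guerra, Pizzoferrato and Tantari \cite{BGGPT} studied the fully interacting bipartite spin glass through a sum rule and a Hamilton--Jacobi analogy. Their Theorem 3 bounds the pressure from above by its replica symmetric approximation, provided that
\begin{equation}\label{convex}
\beta_\sigma\beta_\tau\ge\beta_{\sigma\tau}^2\sqrt{\alpha(1-\alpha)} .
\end{equation}
This condition says that the covariance of the Hamiltonian is a convex function of the overlaps. Under it, the limiting pressure was then identified in \cite{BCMT,Pan}. Without it, one bound was proved by Mourrat \cite{Mou}, and the limit was identified by Chen, Issa and Mourrat \cite{CIM}; see \cite{BM,Ho,BCHIM} for external fields and vector spins.

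Less is known at finite size. To our knowledge, the best rate for several parties is the $N^{-1/4}$ of Camilli, Contucci and Mingione \cite[Theorem 2]{CCM}, which also covers many-body interactions. For a single party, that is for the Sherrington--Kirkpatrick model in zero field, Aronow and Lopatto \cite{AL} obtained at low temperature the rate $N^{-2/3}$ and the bound $N^{7/15}$ on the variance, using that the Parisi measure is supported on an interval.

Here we prove these last two bounds for any finite number of parties with two-body couplings and no field, convex or not, at positive temperature and with nondegenerate relative sizes. The purely bipartite model is included. No prior information on the Parisi measure is used.

Several tools are borrowed. The control of overlaps by the Brascamp--Lieb inequality, conditionally on the spins, comes from \cite{AL} and was developed in \cite{BM,Ho,CCM}. The concavity of the finite size pressure in the variances is due to Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}. Interpolating paths that adapt to the system go back to \cite{BaMa} and are used for these models in \cite{CCM}. Positive moments of the partition function are also studied in \cite{AL}.

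The improvement comes from three further ingredients. First, we interpolate along the maximizers of a finite size variational problem, and their stationarity bounds the \emph{product} of the susceptibilities of any two coupled parties. Second, we estimate overlap fluctuations on arbitrary subsets of the levels of the hierarchy, so that a bound on this product is enough. Third, we show that every near-maximizer of the limiting problem has small overlaps on its lowest levels.

Section 2 states the result and derives the sum rules. Section 3 estimates their rest.

\section{Disordered case: beyond the convexity condition}

\subsection{The Model}

The $N$ spins $\sigma_i=\pm1$ are divided into finitely many parties. We write $s(i)$ for the party of the site $i$, $N_s\ge1$ for the size of the party $s$, and $\alpha_s=N_s/N$. For a vector $x\in\mathbb R^N$, $x^s$ is its restriction to the party $s$. For an $N\times N$ matrix $B$, $B^s$ is the corresponding diagonal block, and $\|B\|$ is the Hilbert--Schmidt norm.

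Let $\Delta$ be any symmetric matrix with nonnegative entries, indexed by the parties. With independent standard Gaussian couplings $J_{ij}$, and with the inverse temperature absorbed in $\Delta$, the Hamiltonian is
\begin{equation}\label{H}
H_N(\sigma)=-\sum_{i,j=1}^N\sqrt{\frac{\Delta_{s(i)s(j)}}{2N}}\;J_{ij}\sigma_i\sigma_j .
\end{equation}
We use the following quantities:
\[
\begin{array}{ll}
\text{Partition function} & Z_N=\sum_\sigma e^{-H_N(\sigma)},\\[3pt]
\text{Quenched pressure} & A_N=A_N(0)=N^{-1}\E\ln Z_N,\\[3pt]
\text{Pressure with exponent }\zeta\in(0,1) & A_N(\zeta)=(N\zeta)^{-1}\ln\E Z_N^\zeta,\\[3pt]
\text{Overlap of the party }s & Q_s(\sigma,\tilde\sigma)=N^{-1}\sigma^s\cdot\tilde\sigma^s .
\end{array}
\]
The covariance of $H_N$ is $N\xi(Q)$, where $\xi(x)=\frac12x\cdot\Delta x$. The model of \cite{BGGPT} has two parties, of relative sizes $\alpha$ and $1-\alpha$, and
\[
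\Delta=\begin{pmatrix}\beta_\sigma^2/\alpha&\beta_{\sigma\tau}^2\\ \beta_{\sigma\tau}^2&\beta_\tau^2/(1-\alpha)\end{pmatrix}.
\]
Condition \eqref{convex} means that this matrix is positive semidefinite. From now on $\alpha$ denotes the vector $(\alpha_s)$.

With $z$ a standard Gaussian variable, the self-consistent equations and the replica symmetric pressure are
\begin{align}
\bar p_s&=\alpha_s\,\E\tanh^2\Big(z\sqrt{(\Delta\bar p)_s}\Big),\label{sc}\\
A^{RS}(\bar p)&=\ln2+\sum_s\alpha_s\E\ln\cosh\Big(z\sqrt{(\Delta\bar p)_s}\Big)+\tfrac12\,\xi(\alpha-\bar p).\notag
\end{align}
These are the expressions of \cite{BGGPT}, whose order parameters are $\bar p_s/\alpha_s$. The rest of their sum rule is
\[
R_N(t)=\tfrac12\la\xi(Q-\bar p)\ra_t .
\]
Here $\la\cdot\ra_t$ is the quenched two-replica state of $\sqrt t\,H_N$ in independent centered Gaussian fields of variances $(1-t)(\Delta\bar p)_{s(i)}$.

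\begin{theorem}\label{main}
For the model \eqref{H}, with any $\Delta$ and any sizes $N_s$, the following statements hold.
\begin{enumerate}
\item[(a)] For every solution $\bar p$ of \eqref{sc}, the rest in the sum rule
\[
A_N=A^{RS}(\bar p)-\int_0^1R_N(t)\,dt
\]
is nonnegative and nondecreasing in $t$.
\item[(b)] The limit $A=\lim_{n\to\infty}A_{nN}$, taken at fixed $\alpha$ and $\Delta$, exists, and for a universal constant $C_0$
\[
0\le A-A_N\le\frac{C_0}{\sqrt N}\sum_{s,s'}\sqrt{\Delta_{ss'}} .
\]
\item[(c)] We have
\[
A-A_N\le CN^{-2/3},\qquad \Var(\ln Z_N)\le CN^{7/15}.
\]
The constant $C$ depends only on the number of parties, on an upper bound for the entries of $\Delta$, and on a positive lower bound for the $\alpha_s$.
\end{enumerate}
\end{theorem}

Thus the inequality $A\le A^{RS}$, proved in \cite{BGGPT} under \eqref{convex}, becomes
\[
A-CN^{-2/3}\le A_N\le A\le A^{RS}(\bar p)
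\]
for all the couplings and all the sizes. The main content is in the rates. The existence and the value of $A$ are known \cite{CIM}, and (a) is a short consequence of the concavity principle of \cite{BCHIM}.

\begin{remark}
Let $e_N=N^{-1}\E\max_\sigma(-H_N(\sigma))$. If $\Delta$ is replaced by $\beta^2\Delta$, the pressure lies between $\beta e_N$ and $\beta e_N+\ln2$. Dividing (b) by $\beta$ and letting $\beta\to\infty$, we find that $e=\lim_ne_{nN}$ exists and that
\[
0\le e-e_N\le C_0N^{-1/2}\sum_{s,s'}\sqrt{\Delta_{ss'}} .
\]
\end{remark}

\subsection{First step: Sum rule}

We couple the system to Guerra's hierarchical field \cite{Gue}. Fix exponents $0\le\zeta=\zeta_0<\dots<\zeta_K=1$ and the weights $w_l=\zeta_l-\zeta_{l-1}$. Let $\cC$ be the cone of paths $q=(q_{l,s})_{1\le l\le K}$ such that $0=q_{0,s}\le q_{1,s}\le\dots\le q_{K,s}$ for each $s$. We put
\[
\la p,q\ra=\sum_lw_l\,p_l\cdot q_l,
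\]
and gradients in $q$ refer to this product. The matrix $\Delta$ acts level by level and maps $\cC$ into itself.

For $q\in\cC$, let $z_{l,i}$ be independent centered Gaussian variables of variances $q_{l,s(i)}-q_{l-1,s(i)}$, and let $X_l=z_1+\dots+z_l\in\mathbb R^N$. Define
\begin{align*}
\Phi_K(J,x)&=\ln\sum_\sigma e^{-\sqrt tH_N(\sigma)+x\cdot\sigma},\\
\Phi_l(J,x)&=\zeta_l^{-1}\ln\E_{z_{l+1}}e^{\zeta_l\Phi_{l+1}(J,x+z_{l+1})}\qquad(1\le l<K),\\
\Phi_0&=\zeta^{-1}\ln\E\,e^{\zeta\Phi_1(J,z_1)},
\end{align*}
where $\Phi_0=\E\Phi_1(J,z_1)$ if $\zeta=0$. By H\"older's inequality, $\Phi_1,\dots,\Phi_K$ are convex in $(J,x)$. Below they are evaluated at $(J,X_l)$.

The associated measure is built in stages. Draw $(J,z_1)$ with density $e^{\zeta(\Phi_1-\Phi_0)}$, then each $z_{l+1}$ with density $e^{\zeta_l(\Phi_{l+1}-\Phi_l)}$, and finally $\sigma$ from the Boltzmann measure. With respect to the Gaussian and counting measures, the joint density is proportional to
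\begin{equation}\label{density}
\exp\Big(-\sqrt tH_N(\sigma)+X_K\cdot\sigma-\sum_{l=1}^Kw_l\Phi_l(J,X_l)\Big).
\end{equation}
We write $\bE$ for the expectation under this law. All variances and covariances below refer to it, except $\Var(\ln Z_N)$ and those that specify Gaussian variables.

Let $\cF_l$ be generated by $J,z_1,\dots,z_l$, and set
\[
M_l=\nabla_x\Phi_l=\bE[\sigma|\cF_l],\qquad \chi_l=\nabla_x^2\Phi_l,\qquad\Gamma_l=\Cov(\sigma|\cF_l).
\]
Differentiating the recursion gives $\chi_K=\Gamma_K$ and
\begin{equation}\label{chirec}
\chi_l=\bE[\chi_{l+1}|\cF_l]+\zeta_l\Cov(M_{l+1}|\cF_l).
\end{equation}
The matrices $\Gamma_l$ obey the same recursion with $1$ in place of $\zeta_l$. Hence, as quadratic forms,
\begin{equation}\label{order}
0\le\zeta_l\Gamma_l\le\chi_l\le\Gamma_l\le N .
\end{equation}
We denote by $Q_l$ the overlap of two copies of $\sigma$ that are conditionally independent given $\cF_l$.

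Let $y$ be one of the independent Gaussian coefficients in $-\sqrt tH_N+X_K\cdot\sigma$. Suppose that it has variance $v>0$, is drawn at level $j$, and multiplies the spin product $e(\sigma)$. Then $\partial_y\Phi_l=\bE[e|\cF_l]$ for $l\ge j$, and integration by parts in \eqref{density} gives
\begin{equation}\label{ibp}
2v\,\partial_v\Phi_0=\bE[y\,e]=v\Big(1-\sum_{l\ge j}w_l\,\bE\big[\bE[e|\cF_l]^2\big]\Big).
\end{equation}
We define the action
\[
S(t,q)=t\,\xi(\alpha)+\alpha\cdot q_K-\tfrac2N\Phi_0 .
\]
By \eqref{ibp},
\begin{equation}\label{deriv}
\partial_tS=\sum_lw_l\,\bE\,\xi(Q_l),\qquad(\nabla S)_{l,s}=\bE\,Q_{l,s}=\tfrac1N\bE|M_l^s|^2 .
\end{equation}
These expressions are continuous up to the boundary of $[0,1]\times\cC$. Since $M_l$ is a martingale, $\nabla S\in\cC$, and $(\nabla S)_K\le\alpha$. Note that $S(1,0)=\xi(\alpha)-2A_N(\zeta)$. The Cauchy datum $\psi=S(0,\cdot)$ is a one-body quantity, which depends on $N$ only through $\alpha$.

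\begin{lemma}\label{lconvex}
The action $S$ is jointly convex on $[0,1]\times\cC$.
\end{lemma}

This is the analogue, for the whole hypercube and for $\zeta\ge0$, of \cite[Theorem 5.1]{BCHIM}. We include a proof of this version. Like theirs, it rests on matrix-valued log-concavity and on a transitive symmetry.

A $C^2$ map $g$ from $\mathbb R^n$ to the positive definite forms on $\mathbb R^d$ is \emph{N-log-concave} if, at each point and for all $u_1,\dots,u_n\in\mathbb R^d$,
\begin{equation}\label{nakano}
\min_{b\in\mathbb R^d}\Big\{\sum_{j,k}\partial_j\partial_kg(u_j,u_k)+2\sum_j\partial_jg(u_j,b)+g(b,b)\Big\}\le0 .
\end{equation}
Computing the minimum gives \cite[Definition 1]{CE}. The property is preserved by linear substitutions of the variables and by multiplication by a Gaussian factor. Raufi's theorem \cite{Rau}, \cite[Theorem 1]{CE} states that if $g(x,y)$ is N-log-concave, and integrable in $y$ for each $x$, then $\int g(x,y)\,dy$ is N-log-concave.

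\begin{proof}
For a finite set $\Omega$, consider smooth convex functions $\Psi$ on $\mathbb R^\Omega$ such that $\Psi(x+c\one)=\Psi(x)+c$ and the kernel of $B=\nabla^2\Psi$ is exactly $\mathbb R\one$. For a symmetric matrix $D$, put $L_D=\sum D_{jk}\partial_j\partial_k$. For $m\ge0$ we write $\Psi\in\cN_m$ if, for every $x$ and $D$, there is a vector $b$ such that
\begin{equation}\label{Nm}
(L_D+b\cdot\nabla)^2\Psi+2m\tr(DBDB)\le0\quad\text{at }x .
\end{equation}
The trace is nonnegative, so $\cN_m\subset\cN_{m'}$ for $m'\le m$.

\emph{Nested sums.} For $m>0$, we claim that \eqref{Nm} holds for some $b$ if and only if $(L_D+b\cdot\nabla)^2e^{m\Psi}\le0$ at $x$ for some $b$. Since $\one\cdot\nabla$ acts on $e^{m\Psi}$ as multiplication by $m$, in the second condition we may allow all the operators $L_D+b\cdot\nabla+c$. This family is invariant under conjugation by exponentials of affine functions. We may therefore replace $\Psi$ by $\tilde\Psi$, its difference from the tangent plane at $x$. At $x$,
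\[
(L_D+b\cdot\nabla+c)^2e^{m\tilde\Psi}=m(L_D+b\cdot\nabla)^2\Psi+2m^2\tr(DBDB)+(c+m\tr DB)^2,
\]
which proves the claim.

The second condition is clearly preserved when exponentials depending on disjoint sets of variables are added. So is the condition on the kernel, which is equivalent to $\nabla^2e^{m\Psi}>0$. Thus, if $\Psi^1,\dots,\Psi^n\in\cN_m$ depend on disjoint sets of variables, then
\begin{equation}\label{nest}
m^{-1}\ln\Big(\frac1n\sum_ae^{m\Psi^a}\Big)\in\cN_m .
\end{equation}
Start from the function $x\mapsto x$ of one variable, which is in $\cN_1$. Apply \eqref{nest} to the sum over the spins, with $m=1$ and without the factor $1/n$. Then apply it with $m=\zeta_{K-1},\dots,\zeta_0$ and $n=n_K,\dots,n_1$. We may assume $\zeta_0>0$, as the case $\zeta_0=0$ follows by continuity. The result is a function $\Psi\in\cN_0$, for which $\Omega$ consists of the pairs made of a leaf of a tree of depth $K$ and a configuration $\sigma$. All its derivatives of positive order are bounded.

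\emph{Gaussian averages.} Derivatives of $\Psi$ of order at least two vanish if one of their directions is $\one$. Hence $\Psi\in\cN_0$ is exactly \eqref{nakano} for $g=\nabla^2\Psi|_{\one^\perp}$, with $D$ the symmetric part of the matrix with columns $u_j$. Let $Y$ be a centered Gaussian vector with covariance $\Sigma$. Raufi's theorem, applied to $g(x+\Sigma^{1/2}y)e^{-|y|^2/2}$, shows that $U(x)=\E\Psi(x+Y)$ is in $\cN_0$.

Tree automorphisms and spin flips preserve $\Psi$ and act transitively on $\Omega$. Suppose that they preserve $\Sigma$ and $D$. Then the vector $\nabla L_DU(0)$ is invariant and orthogonal to $\one$, so it vanishes. Since $\nabla^2U\ge0$, \eqref{Nm} gives $L_D^2U(0)\le0$. By the heat equation, $\frac14L_D^2U(0)$ is the second derivative of $\E\Psi(Y)$ when $\Sigma$ moves in the direction $D$. Thus $\E\Psi(Y)$ is concave on the set of invariant covariances.

\emph{Conclusion.} Attach an independent copy of $(J,z_1)$ to each vertex of depth one, and an independent copy of $z_l$ to each vertex of depth $l\ge2$. Let $Y$ be $-\sqrt tH_N(\sigma)+X_K\cdot\sigma$, computed along each branch. Its covariance is invariant and linear in $(t,q)$, so $\E\Psi(Y)$ is concave in $(t,q)$.

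Let $n_K,\dots,n_1\to\infty$, in this order. The law of large numbers gives $\Psi(Y)\to\Phi_0$. By Jensen's inequality, $\Psi(Y)$ lies between the average of $\Phi_K$ over the leaves and the logarithm of the average of $e^{\Phi_K}$. It is therefore bounded in $L^2$, and the expectations converge. Hence $\Phi_0$ is concave.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Take $K=1$, $\zeta=0$ and $q=(1-t)\Delta\bar p$. By \eqref{deriv}, the $t$-derivative of $\Phi_0/N$ is $\frac12\xi(\alpha-\bar p)-R_N(t)$, which gives the sum rule. By Lemma \ref{lconvex}, $R_N$ is nondecreasing. At $t=0$ the overlaps of the different parties are independent, and their mean is $\bar p$ by \eqref{sc}. Therefore $R_N(0)=\frac14\sum_s\Delta_{ss}\Var Q_s\ge0$.
\end{proof}

\subsection{Second step: The Hamilton--Jacobi framework}

From now on the weights are equal, $w_l=w=(1-\zeta)/K$, unless stated otherwise. By \eqref{deriv}, the action solves $\partial_tS=\frac12\la\nabla S,\Delta\nabla S\ra$ up to a potential made of overlap fluctuations. As in \cite{CIM}, the Hopf formula for the free equation leads to
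\[
\cG_{\zeta,K}(p)=\inf_{q\in\cC}\{\psi(q)-\la p,q\ra\}+\tfrac12\la p,\Delta p\ra,\qquad
\cA_K(\zeta)=\tfrac12\Big(\xi(\alpha)-\max_{\cC}\cG_{\zeta,K}\Big).
\]
We follow the true evolution up to time $t$, and the free one for the remaining time $\bar t=1-t$. Fix $\varepsilon\in(0,1]$ and the path $b_{l,s}=\varepsilon l/K$, which is interior to $\cC$. Set
\[
\Lambda_t(p)=\inf_{q\in\cC}\{S(t,b+q)-\la p,q\ra\},\qquad G_t(p)=\Lambda_t(p)+\tfrac{\bar t}2\la p,\Delta p\ra .
\]
The function $\Lambda_t$ is concave, upper semicontinuous and finite at $0$. It equals $-\infty$ if $p_{K,s}>\alpha_s$ for some $s$. Hence $G_t$ attains its maximum on $\cC$, and the same holds for $\cG_{\zeta,K}$.

\begin{proposition}\label{psum}
For every $t\in[0,1]$, $G_t$ has a maximizer $p^t\in\cC$ such that
\begin{equation}\label{stat}
p^t=\nabla S(t,q^t),\qquad q^t=b+\bar t\,\Delta p^t .
\end{equation}
The potential at the point $(t,q^t)$,
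\[
V(t)=\frac12\sum_{s,s'}\Delta_{ss'}\sum_lw\Cov(Q_{l,s},Q_{l,s'}),
\]
is nonnegative and nondecreasing. Moreover
\begin{gather}
\Big|\cA_K(\zeta)-A_N(\zeta)-\frac12\int_0^1V(t)\,dt\Big|\le\varepsilon,\label{sumrule}\\
\cG_{\zeta,K}(p^t)\ge\max\cG_{\zeta,K}-V(t)-\varepsilon .\label{near}
\end{gather}
\end{proposition}

\begin{proof}
Let $p$ be any maximizer, $c=\bar t\Delta p\in\cC$ and $\tilde p=\nabla S(t,b+c)\in\cC$. By first order optimality, $p$ maximizes the concave function $\Lambda_t+\la\cdot,c\ra$ on $\cC$. This function is at most $S(t,b+c)$, and by Lemma \ref{lconvex} it takes this value at $\tilde p$. Hence $c$ attains the infimum in $\Lambda_t(p)$. It follows that
\[
\la\tilde p-p,c\ra=0,\qquad\la\tilde p-p,q\ra\ge0\quad\text{for all }q\in\cC .
\]
The first relation gives $\Lambda_t(\tilde p)=\Lambda_t(p)$. The second, with $q=\Delta(\tilde p+p)$, gives $\la\tilde p,\Delta\tilde p\ra\ge\la p,\Delta p\ra$. Thus $p^t=\tilde p$ is also a maximizer.

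By the same argument, $\bar t\Delta p^t$ attains the infimum in $\Lambda_t(p^t)$. Therefore the convex function $S(t,\cdot)-\la p^t,\cdot\ra$ has the same value at $q^t$ as at its critical point $b+c$. So $q^t$ is an interior minimum point, and \eqref{stat} follows.

By \eqref{deriv}, $V(t)=\partial_tS(t,q^t)-\frac12\la p^t,\Delta p^t\ra$. Since $S$ lies above its tangent plane at $(t,q^t)$, for all $t'\in[0,1]$ we have
\begin{equation}\label{tangent}
G_{t'}(p^t)\ge G_t(p^t)+(t'-t)V(t).
\end{equation}
Exchanging the two times, we obtain
\[
(t'-t)V(t)\le\max G_{t'}-\max G_t\le(t'-t)V(t').
\]
Hence $V$ is nondecreasing and $\max G_1-\max G_0=\int_0^1V$. At $t=0$ the parties are independent, so $V(0)\ge0$.

Finally, $\max G_1=S(1,b)$, as one sees by testing $q=0$ and $p=0$. Also $0\le S(t,b+q)-S(t,q)\le\varepsilon$ by \eqref{deriv}. This proves \eqref{sumrule}. Together with \eqref{tangent} at $t'=0$, it proves \eqref{near}.
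\end{proof}

Letting $\varepsilon\to0$ in \eqref{sumrule}, we obtain
\begin{equation}\label{guerra}
A_N(\zeta)\le\cA_K(\zeta)\qquad\text{for all }N,\ K\text{ and }\zeta\in[0,1).
\end{equation}

\section{Finite size corrections}

We now take $\varepsilon=1/K$ and estimate $V(t)$ for $t<1$. The symbol $o(1)$ refers to $K\to\infty$, with $N,\zeta,t$ and the model fixed. The \emph{weight} of a set of levels is $w$ times its cardinality. We put $T=1+\max_s\sum_{s'}\Delta_{ss'}$, so that $q^t_{K,s}\le T$.

\subsection{First step: Fluctuations of the order parameters}

We work at the point $(t,q^t)$, write $p=p^t$, and measure the susceptibilities by
\[
\delta_{l,s}=N^{-1}\big(\bE\|\chi_l^s\|^2\big)^{1/2}.
\]
Call a level $l<K$ \emph{regular} if $q^t_{l+1,s}-q^t_{l,s}\le1/N$ for all $s$. The number of the other levels is bounded independently of $K$, so their weight is $o(1)$.

\begin{lemma}\label{lproduct}
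If $l$ is regular and $\Delta_{ss'}>0$, then $\delta_{l,s}\,\delta_{l,s'}\le2/(N\bar t\,\Delta_{ss'})$.
\end{lemma}

\begin{proof}
Put $d=q^t_{l+1}-q^t_l$ and $a=p_{l+1}-p_l$. Integration by parts in the conditional law of $z_{l+1}$, together with \eqref{chirec} and \eqref{order}, gives
\[
\Cov(z^s_{l+1},M^s_{l+1}|\cF_l)=d_s\chi_l^s,\qquad
\Cov(z^s_{l+1}|\cF_l)=d_s+\zeta_ld_s^2\chi_l^s\le2d_s .
\]
By the Cauchy--Schwarz inequality, applied to each coordinate of $M_{l+1}^s$,
\[
d_s^2\|\chi_l^s\|^2\le2d_s\tr\Cov(M_{l+1}^s|\cF_l).
\]
Taking expectations, we get $a_s\ge\frac N2\delta_{l,s}^2d_s$ for every $s$. By \eqref{stat},
\[
d_{s'}\ge\bar t\,\Delta_{ss'}a_s\ge\tfrac N2\,\bar t\,\Delta_{ss'}\,\delta_{l,s}^2\,d_s .
\]
Multiply this by the same inequality with $s$ and $s'$ exchanged, and divide by $d_sd_{s'}>0$.
\end{proof}

The next two lemmas use the mechanism of \cite{AL}. By \eqref{density}, conditionally on $\sigma$ the Gaussian variables have a density $e^{-U}$, where $U$ is the sum of the Gaussian quadratic form, an affine function, and the convex function $\sum_lw\Phi_l$. The Brascamp--Lieb inequality \cite{BL} gives, for smooth square integrable $f$,
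\begin{equation}\label{BL}
\Var(f|\sigma)\le\bE\Big[\sup_{h\ne0}\frac{(\partial_hf)^2}{\partial_h^2U}\,\Big|\,\sigma\Big].
\end{equation}
The law \eqref{density} is invariant under the gauge transformations
\[
(\sigma_i,J_{ij},z_{l,i})\mapsto(\epsilon_i\sigma_i,\epsilon_i\epsilon_jJ_{ij},\epsilon_iz_{l,i}),\qquad\epsilon_i=\pm1 .
\]
If $f$ is gauge invariant, then $\bE[f|\sigma]$ is constant, and so $\Var f=\bE\Var(f|\sigma)$.

\begin{lemma}\label{llower}
For every $l$ and $s$, $\delta_{l,s}^2\ge c\,\alpha_s/N$, where $c>0$ depends only on $T$.
\end{lemma}

\begin{proof}
Let $g_i$ be the local field on $\sigma_i$ in $-\sqrt tH_N+X_K\cdot\sigma$. The gauge invariant variable $\sigma_ig_i$ is a sum of terms $y\,e(\sigma)$ as in \eqref{ibp}, whose variances $v$ add up to at most $2T$. Its mean is in $[0,2T]$ by \eqref{ibp}, and its variance is at most $2T$ by \eqref{BL}. Hence $\bE\cosh^{-2}g_i$ is bounded below by a positive constant depending on $T$. By \eqref{chirec}, and by conditioning on the other spins,
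\[
\bE(\chi_l)_{ii}\ge\bE(\Gamma_K)_{ii}\ge\bE\cosh^{-2}g_i .
\]
It remains to keep only the diagonal terms in $\|\chi_l^s\|^2$.
\end{proof}

In the next lemma the levels need not be consecutive. This will allow us to group them according to their susceptibilities.

\begin{lemma}\label{lvar}
Fix a party $s$ and numbers $u,\eta,P\in(0,1]$. Let $E$ be any set of levels on which
\[
u<\zeta_l\le2u,\qquad\min(\delta_{l,s}/u,1)\le\eta,\qquad p_{l,s}\le P .
\]
Then, with a universal constant $C$,
\[
\sum_{l\in E}w\Var Q_{l,s}\le Cu\,\eta^{4/3}\big(P^{2/3}+\eta^{1/4}\big)+Cw .
\]
\end{lemma}

\begin{proof}
The weight of $E$ is at most $2u$, which settles the case $\eta=1$. If $\eta<1$, then \eqref{order} gives, for $l\in E$,
\begin{equation}\label{small}
\bE\|\Gamma_l^s\|^2\le N^2\eta^2,\qquad\bE\tr(\chi_l^s\Gamma_l^s)\le N^2\eta^2u .
\end{equation}
Consider the gauge invariant variables $f_l=|\sigma^s-M_l^s|^2/N\in[0,4]$, with means $\alpha_s-p_{l,s}$. Conditioning on $\cF_l$, and using $|\sigma^s|^2=N_s$, we find
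\begin{align*}
N^2\Var f_l&=4\,\bE\,M_l^s\cdot\Gamma_l^sM_l^s+\Var|M_l^s|^2,\\
N^2\Var Q_{l,s}&=\bE\|\Gamma_l^s\|^2+2\,\bE\,M_l^s\cdot\Gamma_l^sM_l^s+\Var|M_l^s|^2 .
\end{align*}
Thus $\Var Q_{l,s}\le\eta^2+v_l$, where $v_l=\Var f_l$, and it suffices to bound $\sum_Ewv_l$.

\emph{Averages concentrate.} Let $\bar f$ be the average of $f_l$ over a set $I$ of $k$ levels of $E$. Let $h_l$ be the variation of $(J,X_l)$ induced by a direction $h$. Let $y_l$ be the vector $\sigma^s-M_l^s$, completed by zeros in the other $(J,x)$ coordinates. Then $\partial_hf_l=-\frac2N\,y_l\cdot\nabla^2\Phi_l\,h_l$, and by Cauchy--Schwarz
\[
(\partial_h\bar f)^2\le\frac4{N^2k^2w}\Big(\sum_{l\in I}y_l\cdot\nabla^2\Phi_l\,y_l\Big)\Big(\sum_{l\in I}w\,h_l\cdot\nabla^2\Phi_l\,h_l\Big).
\]
The last factor is at most $\partial_h^2U$, and $\bE\,y_l\cdot\nabla^2\Phi_l\,y_l=\bE\tr(\chi_l^s\Gamma_l^s)$. By \eqref{BL} and \eqref{small},
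\begin{equation}\label{avg}
\Var\bar f\le4\eta^2u/(wk).
\end{equation}

\emph{The sequence almost decreases.} For $l<j$ in $E$, put $D=M_j^s-M_l^s$. Then
\[
N(f_l-f_j)=|D|^2+2D\cdot(\sigma^s-M_j^s),
\]
and in particular $|D|^2/N=\bE[f_l-f_j|\cF_j]$. By \eqref{small}, Cauchy--Schwarz and Jensen,
\begin{equation}\label{defect}
\bE(f_j-f_l)_+^2\le\frac{4\,\bE\,D\cdot\Gamma_j^sD}{N^2}\le\frac{4\eta}N\big(\bE|D|^4\big)^{1/2}\le4\eta\big(p_{j,s}-p_{l,s}+\sqrt{v_l}+\sqrt{v_j}\big).
\end{equation}

\emph{Comparison with the neighbours.} Relabel $E$ increasingly as $1,\dots,n$. For $k<i\le n-k$, set $\omega_i=p_{i+k,s}-p_{i-k,s}$. Let $\bar f_-$ and $\bar f_+$ be the averages over the $k$ indices before and after $i$. Then
\begin{align*}
f_i-\bE f_i&\le\bar f_--\bE\bar f_-+\omega_i+\frac1k\sum_{j=i-k}^{i-1}(f_i-f_j)_+,\\
f_i-\bE f_i&\ge\bar f_+-\bE\bar f_+-\omega_i-\frac1k\sum_{j=i+1}^{i+k}(f_j-f_i)_+ .
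\end{align*}
Let $m_i$ be the centered Hardy--Littlewood maximal function of the sequence $\sqrt{v_i}$, extended by zero. From \eqref{avg} and \eqref{defect}, for a universal $C_1\ge2$,
\[
v_i\le C_1\Big(\frac{\eta^2u}{wk}+\omega_i^2+\eta^2+\eta m_i\Big).
\]

\emph{Choice of the window.} For $1\le i\le n$, put $Y_i=\frac12(v_i/C_1-\eta^2-\eta m_i)_+\le1$. Given $x\in(0,1]$, choose $k=\lceil\eta^2u/(wx^2)\rceil$. If $Y_i>x^2$, then either $i$ is among the first or the last $k$ indices, or $\omega_i>x$. Since $\sum_i\omega_i\le2kP$, the weight of $\{i:Y_i>x^2\}$ is at most
\[
\min\Big\{2u,\ 2\Big(\frac{\eta^2u}{x^2}+w\Big)\Big(1+\frac Px\Big)\Big\}.
\]
Integrating against $2x\,dx$ gives
\[
\sum_iwY_i\le Cu\big((\eta^2P)^{2/3}+\eta^2\ln(e/\eta)\big)+Cw .
\]
By the $\ell^2$ maximal inequality, $\sum_iw\eta m_i\le C\eta\sqrt u\,(\sum_iwv_i)^{1/2}$. This term can be absorbed, leaving $\sum_iwv_i\le C\sum_iwY_i+C\eta^2u$. The lemma follows, since $\eta^2\ln(e/\eta)\le C\eta^{4/3+1/4}$.
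\end{proof}

Suppose that $E$ satisfies these hypotheses for the party $s$ with $\eta$, and for the party $s'$ with $\eta'$. Then Cauchy--Schwarz gives
\begin{equation}\label{pair}
\sum_{l\in E}w|\Cov(Q_{l,s},Q_{l,s'})|\le Cu(\eta\eta')^{2/3}\big(P^{2/3}+\max(\eta,\eta')^{1/4}\big)+o(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(b)]
We treat all $\zeta\in[0,1)$ at once; the constants in this proof are universal. Fix $s,s'$ with $\Delta_{ss'}>0$ and put
\begin{equation}\label{delta}
\delta^2=2/(N\bar t\,\Delta_{ss'}).
\end{equation}
The levels with $\zeta_l\le\delta$ have weight at most $\delta$.

For $u=2^j\delta<1$, $j\ge0$, consider the regular levels with $u<\zeta_l\le2u$. By Lemma \ref{lproduct}, $(\delta_{l,s}/u)(\delta_{l,s'}/u)\le4^{-j}$. Assign to $l$ the largest integer $i\in[0,2j]$ such that $\min(\delta_{l,s}/u,1)\le2^{-i}$. On the class with index $i$, \eqref{pair} applies with
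\[
P=1,\qquad\eta=2^{-i},\qquad\eta'=\min(1,2^{i+1}4^{-j}).
\]
Summing over the classes,
\[
\sum_lw|\Cov(Q_{l,s},Q_{l,s'})|\le\delta+C\delta\sum_{j\ge0}(2j+1)2^{-j/3}+o(1).
\]
Consequently
\begin{equation}\label{Vhalf}
V(t)\le C(N\bar t\,)^{-1/2}\sum_{s,s'}\sqrt{\Delta_{ss'}}+o(1).
\end{equation}
The potential is bounded uniformly in $K$ and $t$. Hence \eqref{sumrule}, \eqref{guerra} and Fatou's lemma give
\[
A_N(\zeta)\le\inf_K\cA_K(\zeta)\le\limsup_{K\to\infty}\cA_K(\zeta)\le A_N(\zeta)+\frac{C_0}{\sqrt N}\sum_{s,s'}\sqrt{\Delta_{ss'}} .
\]
The two middle terms do not change when $N$ is replaced by $nN$. Therefore
\begin{equation}\label{limit}
A(\zeta):=\lim_nA_{nN}(\zeta)=\lim_K\cA_K(\zeta)=\inf_K\cA_K(\zeta),
\end{equation}
and (b) is the case $\zeta=0$.
\end{proof}

Like $A_N(\zeta)$, the function $A(\zeta)$ is nondecreasing.

\subsection{Second step: The diffusion framework}

In the last proof, the dominant contribution comes from the lowest levels. We now show that the overlaps are small there, so that $P$ can be taken small. This is a property of the one-body problem, and it is here that the absence of a field matters most.

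Allow arbitrary weights for the moment. Fix a party $s$ and a path $q\in\cC$ with $q_{K,s}\le T$. On $[0,q_{K,s}]$ put $\nu(r)=1-\sum_lw_l\one_{\{r<q_{l,s}\}}$. Through the Cole--Hopf transform, the one-spin recursion solves
\[
\partial_r\varphi+\tfrac12\varphi_{xx}+\tfrac12\nu\varphi_x^2=0,\qquad\varphi(q_{K,s},x)=\ln2\cosh x .
\]
The party contributes $\alpha_s(q_{K,s}-2\varphi(0,0))$ to $\psi$. The function $\varphi$ is even in $x$ and has bounded $x$-derivatives, with $|\varphi_x|\le1$ and $0\le\varphi_{xx}\le1$.

Let $dX_r=\nu\varphi_x\,dr+dB_r$ with $X_0=0$ and $B$ a Brownian motion, and put $\pi_s(r)=\E\,\varphi_x(r,X_r)^2$. By Girsanov's theorem, this diffusion, observed at the times $q_{l,s}$, has the law of the fields on one spin under \eqref{density} at $t=0$. Together with the Feynman--Kac formula for the linearized equation (see \cite{AC}), this gives
\begin{equation}\label{onebody}
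(\nabla\psi)_{l,s}=\alpha_s\pi_s(q_{l,s}),\qquad
\frac{\partial\psi}{\partial w_l}=\sum_s\alpha_s\int_0^{q_{l,s}}\pi_s(r)\,dr .
\end{equation}
In the second formula the exponents are $\zeta_j=1-\sum_{l>j}w_l$.

\begin{lemma}\label{lpi}
If $x\le q_{K,s}$ and $\nu\le u$ on $[0,x)$, then $\pi_s(x)\le x$ and
\[
\int_0^x\pi_s(r)\,dr-\frac x2\pi_s(x)\le ux^3-cx^4,
\]
where $c>0$ depends only on $T$.
\end{lemma}

\begin{proof}
We have $\pi_s(0)=0$. By It\^o's formula, $\pi_s'=\E\varphi_{xx}^2\le1$ and, away from the jumps of $\nu$,
\[
\pi_s''=\E\varphi_{xxx}^2-2\nu\,\E\varphi_{xx}^3 .
\]
Let $\mathcal L=\partial_r+\frac12\partial_x^2+\nu\varphi_x\partial_x$ and $g=\tanh/\cosh^2$. The function $y=-\varphi_{xxx}$ solves $\mathcal Ly+3\nu\varphi_{xx}y=0$. It vanishes at the spatial origin and has terminal value $2g$. On the positive half line,
\[
g''\ge-8g,\qquad|g'|\le2\cosh^{-2},\qquad0\le\varphi_x\le2\tanh,
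\]
so that $\mathcal Lg\ge-8g$. Thus $2e^{-8(q_{K,s}-r)}g$ is a subsolution with the same boundary data, and the maximum principle gives $y\ge2e^{-8T}g$ on that half line.

The drift of $X$ is bounded by $1$. By Girsanov's theorem, the event $\sqrt r\le|X_r|\le2\sqrt r$ has probability bounded below in terms of $T$. Since $y$ is odd, it follows that $\E\varphi_{xxx}^2\ge c'r$ with $c'=c'(T)>0$. Hence $\pi_s''\ge c'r-2u$ on $[0,x)$. We conclude by the identity
\[
\int_0^x\pi_s(r)\,dr-\frac x2\pi_s(x)=-\frac12\int_0^xr(x-r)\pi_s''(r)\,dr.\qedhere
\]
\end{proof}

We return to equal weights, and write $|p_l|=\sum_sp_{l,s}$.

\begin{proposition}\label{ptilt}
Let $1\le m<K$, $u=\zeta_m$ and $\lambda\in[0,1]$. For every $p\in\cC$,
\[
\cG_{\zeta,K}(p)+\lambda\sum_{l\le m}w|p_l|\le\max\cG_{u,K-m}+Cu\big(u^4+\lambda^{4/3}\big),
\]
where $C$ depends only on $T$.
\end{proposition}

\begin{proof}
We remove the first $m$ levels continuously. For $\theta\in[0,1]$, give them the weight $\theta w$, and leave the other weights unchanged. The exponents $\zeta_0,\dots,\zeta_m$ then stay at most $u$. Let $\psi_\theta$ be the corresponding Cauchy datum. In this proof, products and gradients use these weights.

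Put $h_{l,s}=\lambda\one_{\{l\le m\}}$. For $\theta>0$, define
\[
\Lambda(p)=\inf_{q\in\cC}\{\psi_\theta(q)-\la p,q\ra\},\qquad
W(\theta)=\max_{p\in\cC}\big\{\Lambda(p)+\tfrac12\la p,\Delta p\ra+\la p,h\ra\big\}.
\]
We have to bound $W(1)$.

\emph{Stationarity.} Let $p$ be a maximizer, so that $p_K\le\alpha$, and put $c=\Delta p+h$. For each party, let $q$ be the weighted least squares projection of $c$ on the nondecreasing sequences. Call \emph{block} a maximal interval of levels on which $q_{\cdot,s}$ is constant. We use three standard properties of this projection \cite[Chapter 1]{RWD}:
\begin{itemize}
\item $\la p',q-c\ra\ge0$ for every $p'\in\cC$;
\item $q-c$ has weighted mean zero on each block;
\item the projection preserves the pointwise order, so that $\Delta p\le q\le\Delta p+\lambda\le T$.
\end{itemize}

By first order optimality, $p$ maximizes $\Lambda+\la\cdot,c\ra$ on $\cC$. By the first property, this function is at most $\psi_\theta(q)$. By \eqref{onebody}, $\tilde p=\nabla\psi_\theta(q)$ is constant on the blocks. The second property and Lemma \ref{lconvex} then show that the value $\psi_\theta(q)$ is reached at $\tilde p$. Hence it is reached at $p$, and so $q$ attains the infimum in $\Lambda(p)$.

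Varying the increments of $q$, we find that $\sum_{j\ge l}w_j(\tilde p-p)_{j,s}\ge0$, with equality whenever $q_{l,s}>q_{l-1,s}$. In particular $\tilde p\ge p$ at the last level of each block. Since $p$ is nondecreasing, the same holds on the whole block. If $q>0$ on the block, the weighted sum of $\tilde p-p$ over it vanishes. If $q=0$ on the block, then $\tilde p=0$ there. In both cases $p=\tilde p$.

\emph{Variation of the weights.} For $q\in\cC$ with $q_K\le T$, let $p(\theta,q)$ be given by the first formula in \eqref{onebody}, and put
\[
B(\theta,q)=\psi_\theta(q)+\big\la p(\theta,q),\,h-q+\tfrac12\Delta p(\theta,q)\big\ra .
\]
This function is jointly continuous, and smooth in $\theta\in[0,1]$. For $\theta>0$, it is the quantity maximized in $W(\theta)$, evaluated at $p(\theta,q)$. By the previous step, $W(\theta)=\max_qB(\theta,q)$. This formula extends $W$ continuously to $\theta=0$. There the first $m$ levels merge with the next one, so $W(0)\le\max\cG_{u,K-m}$.

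Differentiate $B$ in $\theta$ at the pair $(p,q)$ found above. The term $\la\partial_\theta p,c-q\ra$ vanishes, because $p(\theta',q)$ is constant on the blocks for every $\theta'$. By \eqref{onebody},
\[
\partial_\theta B=\sum_{l\le m}w\Big(\sum_s\alpha_s\int_0^{q_{l,s}}\pi_s(r)\,dr-p_l\cdot q_l+\xi(p_l)+\lambda|p_l|\Big).
\]
Since $\Delta p\le q$, we have $\xi(p_l)\le\frac12p_l\cdot q_l$. Lemma \ref{lpi} and $mw\le u$ give
\[
\partial_\theta B\le u\sup_{x\ge0}\big(ux^3+\lambda x-cx^4\big)\le Cu\big(u^4+\lambda^{4/3}\big).
\]
The function $B(\cdot,q)$ touches $W$ from below at $\theta$. So the upper left derivative of the continuous function $W$ obeys the same bound at each $\theta\in(0,1]$, and so does $W(1)-W(0)$.
\end{proof}

We draw two consequences. From here on, constants may depend on the quantities listed in Theorem \ref{main}(c).

First take $\zeta=\lambda=0$, and let $K\to\infty$ with $m/K=u$ fixed. By \eqref{limit},
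\begin{equation}\label{fifth}
0\le A(u)-A\le Cu^5
\end{equation}
for rational $u\in(0,1)$, and then for all $u\in(0,1)$ by monotonicity. For a single party, the fifth power is the one predicted by Kondor \cite{Kon}.

Next, fix $\zeta>0$ and $u\in[\zeta,1)$. We claim that, for $K$ large,
\begin{equation}\label{low}
|p_l^t|\le C\big(u+(N\bar t\,)^{-1/8}u^{-1/4}\big)\qquad\text{whenever }\zeta_l\le2u .
\end{equation}
Put $\rho=(N\bar t\,)^{-1/2}$ and $\lambda=(u^4+\rho/u)^{3/4}$. Since $|p_l^t|\le1$, we may assume $u\le1/4$ and $\lambda\le1$. Choose $m$ with $3u\le\zeta_m<4u$. By \eqref{limit},
\[
\cA_{K-m}(\zeta_m)\ge A(\zeta_m)\ge A(\zeta)=\cA_K(\zeta)-o(1),
\]
that is, $\max\cG_{\zeta_m,K-m}\le\max\cG_{\zeta,K}+o(1)$. By \eqref{near} and \eqref{Vhalf}, $p^t$ maximizes $\cG_{\zeta,K}$ up to $C\rho$. Proposition \ref{ptilt} therefore gives
\[
\lambda u|p_l^t|\le\lambda\sum_{j\le m}w|p_j^t|\le C\rho+Cu\big(u^4+\lambda^{4/3}\big)\le Cu\lambda^{4/3},
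\]
which proves \eqref{low}.

\subsection{Third step: Back to the quenched pressure}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Take $\zeta=\frac14N^{-2/15}$. Fix $s,s'$ with $\Delta_{ss'}>0$, and let $\delta$ be as in \eqref{delta}. By Lemmas \ref{lproduct} and \ref{llower}, on regular levels both $\delta_{l,s}$ and $\delta_{l,s'}$ lie between $cN^{-1/2}$ and $C\delta^2N^{1/2}$.

For $u=2^j\zeta<1$, $j\ge0$, divide the regular levels with $u<\zeta_l\le2u$ into classes, according to the dyadic interval $(d,2d]$ that contains $\delta_{l,s}$. There are at most $C\ln(2+N\delta^2)$ classes. On each of them we apply \eqref{pair} with
\[
\eta=\min(1,2d/u),\qquad\eta'=\min\big(1,\delta^2/(du)\big),
\]
and with $P$ the minimum of $1$ and the right side of \eqref{low}. We have $\eta\eta'\le2\delta^2/u^2$ and $\max(\eta,\eta')\le C\delta^2N^{1/2}/u$. So each class contributes at most
\[
C\delta^{4/3}\Big(u^{1/3}+(N\bar t\,)^{-1/12}u^{-1/2}+(N\delta^2)^{1/4}N^{-1/8}u^{-7/12}\Big)+o(1).
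\]
The sums over $u$ are geometric. By the choice of $\zeta$, both $N^{-1/12}\zeta^{-1/2}$ and $N^{-1/8}\zeta^{-7/12}$ are bounded. Therefore
\[
\sum_lw|\Cov(Q_{l,s},Q_{l,s'})|\le C\delta^{4/3}\big(\bar t^{\,-1/12}+(N\delta^2)^{1/4}\big)\ln(2+N\delta^2)+o(1).
\]
Insert \eqref{delta}, multiply by $\Delta_{ss'}$, and sum over $s,s'$. The resulting powers of $\Delta_{ss'}$ are positive, so
\[
V(t)\le CN^{-2/3}\,\bar t^{\,-11/12}\ln(2/\bar t\,)+o(1).
\]
This bound is integrable in $t$. By \eqref{sumrule}, \eqref{limit} and Fatou's lemma,
\begin{equation}\label{frac}
A(\zeta)-A_N(\zeta)\le CN^{-2/3}.
\end{equation}

To return to the exponent zero, we use a theorem of W.-K.~Chen \cite[Theorem 1]{Chen}. If $F$ is a convex function of a standard Gaussian vector, with $\E e^{xF}<\infty$ for all $x>0$, then $x\mapsto x^{-1}\ln\E e^{xF}$, extended by $\E F$ at $x=0$, is convex. With $F=\ln Z_N$, this says that $A_N(\cdot)$ is convex. By \eqref{guerra} and \eqref{limit}, $A_N(\cdot)\le A(\cdot)$. Using \eqref{frac} and \eqref{fifth}, we obtain
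\[
A_N\ge2A_N(\zeta)-A_N(2\zeta)\ge2A(\zeta)-A(2\zeta)-CN^{-2/3}\ge A-C\zeta^5-CN^{-2/3}.
\]
Since $\zeta^5\le N^{-2/3}$, this is the first bound in (c).

The derivative of $A_N(\cdot)$ at zero is $\Var(\ln Z_N)/(2N)$. By convexity,
\[
\frac{\zeta}{2N}\Var(\ln Z_N)\le A_N(\zeta)-A_N\le\big(A(\zeta)-A\big)+\big(A-A_N\big)\le CN^{-2/3}.
\]
This is the second bound, since $\frac13+\frac2{15}=\frac7{15}$.
\end{proof}

\section{Conclusions and Outlooks}

For Ising parties with Gaussian two-body couplings and no field, the convexity condition \eqref{convex} is needed neither for the sign of the sum rule nor for the control of the finite size pressure. The proof uses only that the entries of $\Delta$ are nonnegative. At positive temperature and with nondegenerate relative sizes, it gives for all these models the upper bounds $N^{-2/3}$ on the correction and $N^{7/15}$ on the variance.

We do not claim that these exponents are optimal. For the ground state we obtain only $N^{-1/2}$, because the constants in Lemmas \ref{llower} and \ref{lpi} depend on the temperature. External fields and many-body interactions are not covered. The former would require a substitute for Lemma \ref{lpi}, which uses $\pi_s(0)=0$. The latter would require one for Lemma \ref{lproduct}, since the Hessian of the covariance may then vanish at zero overlap.

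\end{document}
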